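# AN ELEMENTARY PROOF OF THE CHUI–MHASKAR THEOREM ON SMOOTH FUNCTION EXTENSION FROM UNSTRUCTURED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chui and Mhaskar constructed a linear formula that extends a function from a finite training set to an unknown manifold, or to a quasi-metric measure space. The formula interpolates the data, is well conditioned, and gives a near-optimal degree of approximation. We prove this theorem directly from upper bounds on the heat kernel and on the measures of balls. The required kernel localization comes from truncating a Chebyshev series, without wave propagation, complex time, or commutator estimates. The version based on iterates of an operator then follows from Bessel's inequality and needs no localization theorem of its own. The on-diagonal lower bound and the mesh norm condition of the original statement are not needed.

## 1. INTRODUCTION

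In missing data recovery, classification, and prediction, the data are often modeled as a point-cloud on a manifold $\mathbb X$ that is accessible only through a diffusion kernel. An objective function $f$ is given on a finite set $\mathcal C\subset\mathbb X$, and one seeks an extension that reproduces the given values and is as accurate as the smoothness of $f$ allows. Chui and Mhaskar [4] obtained such an extension by blending, in the sense of [3]: a quasi-interpolant is corrected by an interpolant of its residual. Their main theorem has one version for diffusion polynomials [4, Theorem 4.2] and one for polynomials in an integral operator [4, Theorem 4.4].

Most of the work behind that theorem is imported from earlier papers. The proof in [4] uses a localization theorem for filters of unbounded support [18, Theorem 5.1], which builds on the finite speed of wave propagation [8, 15]. It also uses a localized error estimate for a Jacobi polynomial approximation of the filter [18, Theorem 6.1], two-sided Christoffel function estimates [8, 17], a lower volume bound [11], and the theory of regular measures [9, 17]. The objective of this paper is to give a short proof that invokes none of these results.

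The central difficulty is to pass from a Gaussian bound on the heat kernel to the decay of a kernel with a smooth spectral cutoff. Several routes are known. Kerkyacharian and Petrushev [13] use wave propagation, and Coulhon, Kerkyacharian, and Petrushev [6] use the heat kernel at complex times. Mhaskar [19], whose point of view is the closest to ours, treats localization as a Tauberian theorem and proves it by complex analysis and distribution theory. Another method, found in Hebisch [12] and in Chen, Ouhabaz, Sikora, and Yan [2], writes the cutoff as a function of a heat operator $T$ and estimates the group $e^{i\xi T}$. In [2] this is done with iterated commutators. See also the recent work of Merz [16]. Several of these papers treat much more general situations than ours.

Our argument rests on two observations. First, a smooth cutoff is approximated to any order $m^{-s}$ by a combination of $e^{-u^2},\dots,e^{-mu^2}$ whose coefficients have total size $O(3^m)$. If $m$ is a small multiple of the scaled distance between two points, each of the corresponding heat kernels carries a factor $e^{-2m}$, so the terms can be estimated one at a time. Second, the polynomial filter of [4] is so close to the cutoff that the difference of the two kernels need not be localized at all. A uniform bound, multiplied by the number of data points, is already small enough.

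The ingredients have classical sources. Approximation by polynomials in an exponential, with exponential control of the coefficients, is Freud's quantitative form of Karamata's Tauberian method [10, 14]. The substitution in Proposition 5.1 also appears in [2], and the conclusion of that proposition is known. Lemma 5.3 adapts the usual Schwarz inequality argument for on-diagonal lower bounds [1, 5]. The mean square argument in Proposition 5.2 is that of Erdős and Turán [7], and the bound for the inverse of a diagonally dominant matrix is the standard one [21].

Sections 2 and 3 contain the definitions, including a regularity condition that is tacit in [4] (see Remark 3.1). Section 4 states two theorems, which comprise Theorems 4.1–4.4 of [4]. All proofs are in Section 5.

## 2. PRELIMINARIES

We describe the space in Section 2.1, the function spaces and kernels in Section 2.2, and the data in Section 2.3.

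### 2.1. Assumptions

Let $\rho$ be a quasi-metric on $\mathbb X$. Thus $\rho$ is nonnegative and symmetric, vanishes exactly on the diagonal, and satisfies $\rho(x,y)\le\kappa_1\{\rho(x,z)+\rho(z,y)\}$ with some $\kappa_1\ge1$. The balls $\mathbb B(x,d)=\{y:\rho(x,y)\le d\}$ are assumed to be compact.

Let $\mu$ be a Borel probability measure on $\mathbb X$, and let $0=\ell_0\le\ell_1\le\cdots$ tend to infinity. Let $\phi_0\equiv1,\phi_1,\dots$ be real, bounded, continuous functions that are orthonormal in $L^2(\mu)$. The heat kernel is
$$K_t(x,y)=\sum_{k=0}^\infty e^{-\ell_k^2t}\phi_k(x)\phi_k(y).$$
We assume that there are positive constants $\alpha,\kappa_2,\kappa_3,\kappa_4$ such that, for all $x,y\in\mathbb X$,
$$\mu(\mathbb B(x,d))\le\kappa_2d^\alpha,\qquad d>0,\tag{2.1}$$
$$|K_t(x,y)|\le\kappa_3t^{-\alpha/2}\exp\bigl(-\kappa_4\rho(x,y)^2/t\bigr),\qquad 0<t\le1.\tag{2.2}$$
This is [4, Definition 2.1] with the lower bound on $K_t(x,x)$ omitted. We fix an integer $S>\alpha$.

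**Constant convention.** The letters $c,c_1,\dots$ stand for positive constants that depend only on the space, the fixed parameters and filters, and the constants in the hypotheses. They never depend on a scale ($n$, $N$, $\lambda$), on the points, or on the target function. The value of $c$ may change from one occurrence to the next.

### 2.2. Function spaces, kernels, and operators

For a signed measure $\nu$, the norm of $L^p(|\nu|)$ is written $\|\cdot\|_{\nu;p}$. The diffusion polynomials and the degree of approximation are
$$\Pi_\lambda=\operatorname{span}\{\phi_k:\ell_k\le\lambda\},\qquad E_{\lambda,p}(f)=\min_{P\in\Pi_\lambda}\|f-P\|_{\mu;p}.$$
The closure of $\bigcup_\lambda\Pi_\lambda$ in $L^p(\mu)$ is denoted by $X^p$. By Lemma 5.3 below, every ball has positive measure. Hence $\|\cdot\|_{\mu;\infty}$ equals the supremum norm $\|\cdot\|_\infty$ on continuous functions, and we identify each element of $X^\infty$ with its unique continuous representative.

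For a filter $H:[0,\infty)\to\mathbb R$, put
$$\Phi_\lambda(H,x,y)=\sum_{k=0}^\infty H(\ell_k/\lambda)\phi_k(x)\phi_k(y),\qquad \sigma_\lambda(\nu;H,f)(x)=\int_{\mathbb X}\Phi_\lambda(H,x,y)f(y)\,d\nu(y).$$

### 2.3. Data-sets and associated measures

A set is *$d$-separated* if $\rho(x,y)\ge d$ for any two distinct points $x,y$ in it. We call a signed Borel measure $\nu$ *admissible of order $N$* if, with fixed constants $\kappa_5,\kappa_6$,
$$|\nu|(\mathbb B(x,1/N))\le\kappa_5N^{-\alpha},\qquad x\in\mathbb X,\tag{2.3}$$
$$\left|\int P_1P_2\,d\mu-\int P_1P_2\,d\nu\right|\le\kappa_6N^{-S}\|P_1\|_{\mu;1}\|P_2\|_{\mu;1},\qquad P_1,P_2\in\Pi_N.\tag{2.4}$$
The regular approximate quadrature measures $\nu_n$ of [4] are admissible of order $2^n$.

## 3. BACKGROUND

This section recalls the two filters used in [4].

### 3.1. The low-pass filter

Fix an infinitely differentiable $h:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The window [4, (3.7)] is one such function.

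### 3.2. The polynomial filter

Let $b:[0,\infty)\to(0,1]$ be continuous and decrease strictly from $b(0)=1$ to $0$. Define $\tilde h$ on $[-1,1]$ by $\tilde h(2b(u)-1)=h(u)$ and $\tilde h(-1)=0$. Then $\tilde h=0$ near $-1$ and $\tilde h=1$ near $1$. We assume that
$$b(u)\le c(1+u)^{-\alpha},\qquad \tilde h\in C^{2S+2}[-1,1].\tag{3.1}$$
Examples are $b(u)=e^{-tu^2}$ with $t>0$, and $b(u)=(1+u^2)^{-\beta/2}$ with $\beta\ge\alpha$.

Put $r=S+3$ and $w(v)=(1-v^2)^r$. Let $p_0,p_1,\dots$ be the orthonormal polynomials for $w$ on $[-1,1]$, with positive leading coefficients. Let $v_i$ and $\omega_i>0$ be the nodes and weights of the $N$-point Gauss formula for $w$, which is exact for polynomials of degree at most $2N-1$ [20, §3.4]. For $G\in C[-1,1]$, set
$$V_NG=p_0^2\int_{-1}^1Gw\,dv+\sum_{k=1}^{N-1}h(k/N)\left(\sum_{i=1}^N\omega_iG(v_i)p_k(v_i)\right)p_k.$$
With $F=\tilde h'/w\in C^{2S+1}[-1,1]$, define
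$$Q_N^*(t)=\int_{-1}^{2t-1}(V_NF)\,w\,dv,\qquad Q_N(u)=Q_N^*(b(u)).\tag{3.2}$$
Since $Q_N^*$ is a polynomial that vanishes at $0$, the kernel $\Phi_\lambda(Q_N)$ is a linear combination of iterates of the kernel $\Phi_\lambda(b)$.

Formula (3.2) is the integral form of the polynomial $Q^*_{N,S+3}$ in [4, (3.12)]. To recover that expression, use $\int Fw\,dv=\tilde h(1)$ and Rodrigues' formula [20, §4.3],
$$2(wp_k)(2t-1)=\frac{(-1)^k}{(k+r)!}\left\{\frac{2^{2r+1}(2k+2r+1)(k+2r)!}{k!}\right\}^{1/2}\frac{d^k}{dt^k}(t-t^2)^{k+r},$$
then expand by the binomial theorem and integrate.

**Remark 3.1.** In [4], $b$ is a strictly decreasing member of a class $\mathcal B_{2S+3}$. Such a function is $C^{2S+3}$ and satisfies the first condition in (3.1). The second condition is not listed there, but it is almost forced by the definition of $Q_N^*$. Indeed, the window of [4] has $h'<0$ on $(1/2,1)$, so the derivative $\tilde h'$ in that definition exists only if $b'\ne0$ on $(1/2,1)$. On this interval we then have
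$$\tilde h^{(k)}(2b(u)-1)=\Bigl(\frac1{2b'(u)}\frac d{du}\Bigr)^kh(u),\qquad k\le 2S+3.$$
Since $h$ is flat at $1/2$ and at $1$, it follows that $\tilde h\in C^{2S+3}$, unless $b',\dots,b^{(2S+3)}$ all vanish at one of these two points.

In that degenerate case we claim nothing without (3.1). The proof in [4] also presupposes smoothness of $\tilde h$. Its estimate (3.16), applied to $\phi_k$ at the scale $\ell_k/u$, asserts that $\tilde h$ is uniformly within $O(m^{r-R})$ of a polynomial of degree at most $m+2r$ whenever $b\in\mathcal B_{R+1}$. For $b$ in all these classes, Bernstein's inverse theorem shows that this is possible only if $\tilde h\in C^\infty$.

## 4. MAIN RESULTS

Let $N=2^n$, where $n\ge0$ is an integer. We treat diffusion polynomials and iterates of operators together, by letting $(H,\theta)$ be either of the pairs
$$\text{(I)}\quad H=h,\ \ \theta=0;\qquad\qquad\text{(II)}\quad H=Q_N,\ \ \theta=N^{-S}.$$
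The first theorem concerns the quasi-interpolant.

**Theorem 4.1.** *Let $1\le p\le\infty$, let $\nu$ be admissible of order $N$, and suppose that $\|g\|_{\nu;p}\le c\|g\|_{\mu;p}$ for all $g\in X^p$ (this is automatic if $p=\infty$). Then, for $f\in X^p$,*
$$E_{N,p}(f)-c\theta\|f\|_{\mu;p}\le\|f-\sigma_N(\nu;H,f)\|_{\mu;p}\le c\bigl\{E_{N/2,p}(f)+N^{-S}\|f\|_{\mu;p}\bigr\}.\tag{4.1}$$

The second is the extension theorem.

**Theorem 4.2.** *Let $0<\eta\le1$. There exist an integer $c^*\ge1$ and a number $\theta^*>0$, both independent of $n$, with the following property. Let $\nu$ be admissible of order $N$, with finite $(\eta/N)$-separated support $\mathcal C$. Put $M=2^{n+c^*}$, and suppose that $\theta\le\theta^*$.*

(a) *The matrix $\mathbf A=(\Phi_M(H,x,y))_{x,y\in\mathcal C}$ is invertible, and its $\ell^\infty$ condition number is at most $c$.*

(b) *For $f\in X^\infty$, let $\mathbf e$ be the restriction of $f-\sigma_N(\nu;H,f)$ to $\mathcal C$, and let*
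$$\mathcal I_n(f)=\sigma_N(\nu;H,f)+\sum_{y\in\mathcal C}(\mathbf A^{-1}\mathbf e)_y\,\Phi_M(H,\cdot,y).\tag{4.2}$$
*Then $\mathcal I_n(f)=f$ on $\mathcal C$, and*
$$E_{M,\infty}(f)-c\theta\|f\|_\infty\le\|f-\mathcal I_n(f)\|_\infty\le c\bigl\{E_{N/2,\infty}(f)+N^{-S}\|f\|_\infty\bigr\}.\tag{4.3}$$

In case (I), the condition $\theta\le\theta^*$ holds for every $n$, and we obtain Theorems 4.1 and 4.2 of [4]. In case (II), it says that $n$ exceeds a constant, and we obtain Theorems 4.3 and 4.4 of [4]. The operators and matrices are the same as in that paper. Of the conditions [4, (4.5)] on the data-set, only the lower bound on the separation is used.

## 5. PROOFS OF THE MAIN RESULTS

We begin with two simple lemmas. Each will be applied to both filters.

**Lemma 5.1.** *Let $s\ge1$ be an integer and $G\in C^{s+1}[-1,1]$. For each integer $m\ge0$ there is a polynomial $P(t)=\sum_{j=1}^m\beta_jt^{j-1}$ such that*
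$$\max_{[-1,1]}|G-P|\le c(1+m)^{-s},\qquad\sum_{j=1}^m|\beta_j|\le c\,3^m,$$
*where $c$ depends only on $G$ and $s$.*

*Proof.* Write $G(\cos\xi)=\sum_{k\ge0}\gamma_k\cos k\xi$. Integration by parts gives $|\gamma_k|\le c(1+k)^{-s-1}$. Hence $P=\sum_{k<m}\gamma_kT_k$, where $T_k$ is the Chebyshev polynomial, satisfies the first estimate. By the recurrence $T_{k+1}=2tT_k-T_{k-1}$, the absolute values of the coefficients of $T_k$ add up to at most $3^k$. This gives the second estimate. $\square$

**Lemma 5.2.** *Let $|g(u)|\le\delta(1+u)^{-2\alpha}$ for $u\ge0$, and let $\lambda\ge1$. Then the series $\Phi_\lambda(g,x,y)$ converges absolutely and uniformly, and $|\Phi_\lambda(g,x,y)|\le c\delta\lambda^\alpha$.*

*Proof.* For $R\ge1$, (2.2) gives
$$\sum_{\ell_k\le R}\phi_k(x)^2\le eK_{1/R^2}(x,x)\le cR^\alpha.$$
By the Schwarz inequality, the terms with $2^j\le1+\ell_k/\lambda<2^{j+1}$ therefore have absolute sum at most $c\delta2^{-2j\alpha}(2^{j+1}\lambda)^\alpha$. Sum over $j\ge0$. $\square$

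In particular, we may integrate $K_1$ term by term, and we find that $\int K_1(x,y)\,d\mu(y)=1$. It follows that $\mathbb X$ has finite diameter $D$. Otherwise there would be points $x_i$ with $\rho(x_i,y)\to\infty$ for every $y$, and $K_1(x_i,\cdot)$ would tend to $0$ boundedly by (2.2).

The next proposition is the only localization estimate that we need.

**Proposition 5.1.** *For every integer $s\ge1$,*
$$|\Phi_\lambda(h,x,y)|\le c(s)\,\lambda^\alpha(1+\lambda\rho(x,y))^{-s},\qquad\lambda\ge1,\quad x,y\in\mathbb X.$$

*Proof.* Fix $\epsilon\in(0,1]$ with $\epsilon D\le1$ and $2\epsilon^2\le\kappa_4$, and let $m=\lfloor\epsilon\lambda\rho(x,y)\rfloor$.

Put $G(t)=t^{-1}h(\sqrt{-\log t})$ for $0<t\le1$, and $G(t)=0$ for $t\le0$. This function vanishes for $t\le1/e$ and equals $1/t$ near $t=1$, so $G\in C^\infty[-1,1]$. Lemma 5.1, evaluated at $t=e^{-u^2}$, gives
$$\Bigl|h(u)-\sum_{j=1}^m\beta_je^{-ju^2}\Bigr|\le c(1+m)^{-s}e^{-u^2},\qquad u\ge0.$$
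By Lemma 5.2,
$$\Bigl|\Phi_\lambda(h,x,y)-\sum_{j=1}^m\beta_jK_{j/\lambda^2}(x,y)\Bigr|\le c\lambda^\alpha(1+m)^{-s}.$$
Since $m\le\lambda\le\lambda^2$, the bound (2.2) applies for $1\le j\le m$ and yields
$$|K_{j/\lambda^2}(x,y)|\le\kappa_3\lambda^\alpha\exp\bigl(-\kappa_4\lambda^2\rho(x,y)^2/m\bigr)\le\kappa_3\lambda^\alpha e^{-2m}.$$
As $3<e^2$, we conclude that
$$|\Phi_\lambda(h,x,y)|\le c\lambda^\alpha\bigl\{(1+m)^{-s}+3^me^{-2m}\bigr\}\le c\lambda^\alpha(1+m)^{-s}.$$
Finally, $1+m\ge(\epsilon/2)(1+\lambda\rho(x,y))$. $\square$

From now on, let $W_\lambda(x,y)=(1+\lambda\rho(x,y))^{-\alpha-1}$. By Proposition 5.1,
$$|\Phi_\lambda(h,x,y)|\le c\lambda^\alpha W_\lambda(x,y),\qquad\lambda\ge1.\tag{5.1}$$
For $R\ge1$, a dyadic decomposition and (2.1) give
$$\lambda^\alpha\int_{\{y:\,1+\lambda\rho(x,y)\ge R\}}W_\lambda(x,y)\,d\mu(y)\le\kappa_2\sum_{j\ge0}\frac{(2^{j+1}R)^\alpha}{(2^jR)^{\alpha+1}}\le\frac cR.\tag{5.2}$$
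When $R=1$, the integral is over all of $\mathbb X$.

The two lower bounds that we need come from a single inequality.

**Lemma 5.3.** *For $x\in\mathbb X$, $\lambda\ge1$, and $0<d\le1$,*
$$\Phi_\lambda(h,x,x)\ge c_1\lambda^\alpha,\qquad\mu(\mathbb B(x,d))\ge cd^\alpha.$$

*Proof.* Orthonormality and $0\le h\le1$ imply that
$$\int\Phi_\lambda(h,x,y)\,d\mu(y)=1,\qquad\int\Phi_\lambda(h,x,y)^2\,d\mu(y)\le\Phi_\lambda(h,x,x).$$
By (5.1) and (5.2), there is a constant $R\ge1$ such that the ball $\mathbb B(x,R/\lambda)$ contributes at least $1/2$ to the first integral. The Schwarz inequality then gives
$$\tfrac14\le\mu(\mathbb B(x,R/\lambda))\,\Phi_\lambda(h,x,x).$$
The first factor is at most $c\lambda^{-\alpha}$ by (2.1), which proves the first assertion. The second factor is at most $c\lambda^\alpha$ by (5.1), and the choice $\lambda=R/d$ proves the second assertion. $\square$

**Lemma 5.4.** *If $\mathcal C$ is $(\eta/N)$-separated, where $0<\eta\le1$, and $\nu$ satisfies (2.3), then for all $x\in\mathbb X$,*
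$$|\mathcal C|\le cN^\alpha,\qquad\sum_{y\in\mathcal C}W_N(x,y)\le c,\tag{5.3}$$
$$|\nu|(\mathbb X)\le c,\qquad N^\alpha\int W_N(x,y)\,d|\nu|(y)\le c.\tag{5.4}$$

*Proof.* If $\rho(y,z)\le1/N$, then $1+N\rho(x,z)\le2\kappa_1(1+N\rho(x,y))$, and likewise with $y$ and $z$ interchanged. Thus $W_N(x,y)$ and $W_N(x,z)$ are comparable.

The balls $\mathbb B(y,\eta/(3\kappa_1N))$, $y\in\mathcal C$, are disjoint, and each has measure at least $cN^{-\alpha}$ by Lemma 5.3. Hence $|\mathcal C|\le cN^\alpha$, and by (5.2),
$$\sum_{y\in\mathcal C}W_N(x,y)\le cN^\alpha\int W_N(x,z)\,d\mu(z)\le c.$$

Next, let $Z$ be a $(1/N)$-separated set of largest cardinality. The balls $\mathbb B(z,1/N)$, $z\in Z$, cover $\mathbb X$. By (2.3), the two quantities in (5.4) are at most $cN^{-\alpha}|Z|$ and $c\sum_{z\in Z}W_N(x,z)$, respectively. Now apply (5.3) to $Z$. $\square$

For the polynomial filter, a bound with no spatial decay will suffice.

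**Proposition 5.2.** *In both cases* (I) *and* (II),
$$|\Phi_\lambda(H,x,y)-\Phi_\lambda(h,x,y)|\le c\theta(\lambda/N)^\alpha,\qquad\lambda\ge1,\quad x,y\in\mathbb X.\tag{5.5}$$

*Proof.* Only case (II) requires proof. Let $\|\cdot\|_w$ be the norm of $L^2(w\,dv)$. By exactness of the Gauss formula, $p_0,\dots,p_{N-1}$ are also orthonormal for the measure with masses $\omega_i$ at $v_i$. Consequently, $V_N$ reproduces polynomials of degree at most $N/2$, and Bessel's inequality gives
$$\|V_NG\|_w^2\le\|G\|_w^2+\sum_i\omega_i|G(v_i)|^2\le4\max|G|^2,\qquad G\in C[-1,1].$$
Lemma 5.1 with $s=2S$ provides a polynomial $P$ of degree at most $N/2$ with $\max|F-P|\le cN^{-2S}$. Hence
$$\|F-V_NF\|_w\le\|F-P\|_w+\|V_N(P-F)\|_w\le cN^{-2S}.$$
We now use (3.2), the Schwarz inequality, and the bound $w(v)\le8(1+v)^3$ to obtain
$$|h(u)-Q_N(u)|=\left|\int_{-1}^{2b(u)-1}(F-V_NF)\,w\,dv\right|\le cN^{-2S}b(u)^2\le cN^{-2S}(1+u)^{-2\alpha}.$$
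Since $S>\alpha$, we have $N^{-2S}\le\theta N^{-\alpha}$, and Lemma 5.2 gives (5.5). $\square$

*Proof of Theorem 4.1.* Write $\sigma g=\sigma_N(\nu;h,g)$. By (5.1), (5.2), and (5.4), the integrals of $|\Phi_N(h,x,\cdot)|$ with respect to $\mu$ and $|\nu|$ are bounded uniformly in $x$. The kernel is symmetric, so Schur's test gives
$$\|\sigma g\|_{\mu;p}\le c\|g\|_{\nu;p}\le c\|g\|_{\mu;p},\qquad g\in X^p.$$

Let $P\in\Pi_{N/2}$ be a best approximation to $f$, so that $\|P\|_{\mu;1}\le\|P\|_{\mu;p}\le2\|f\|_{\mu;p}$. Since $h=1$ on $[0,1/2]$, we have $P=\sigma_N(\mu;h,P)$. Applying (2.4) to $P$ and $\Phi_N(h,x,\cdot)$, we find that $|P(x)-\sigma P(x)|\le cN^{-S}\|f\|_{\mu;p}$ for every $x$. Therefore
$$\|f-\sigma f\|_{\mu;p}\le\|f-P\|_{\mu;p}+\|P-\sigma P\|_{\mu;p}+\|\sigma(P-f)\|_{\mu;p}\le c\bigl\{E_{N/2,p}(f)+N^{-S}\|f\|_{\mu;p}\bigr\}.$$
Also $E_{N,p}(f)\le\|f-\sigma f\|_{\mu;p}$, because $\sigma f\in\Pi_N$. Finally, (5.5), Hölder's inequality, and $|\nu|(\mathbb X)\le c$ imply that
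$$\|\sigma_N(\nu;H,f)-\sigma f\|_\infty\le c\theta\|f\|_{\nu;1}\le c\theta\|f\|_{\mu;p}.\tag{5.6}$$
Both inequalities in (4.1) follow. $\square$

*Proof of Theorem 4.2.* Let $M=LN$ with $L\ge1$. Until $L$ is chosen, all constants are independent of it. By (5.5) and (5.3),
$$\sum_{y\in\mathcal C}|\Phi_M(H,x,y)-\Phi_M(h,x,y)|\le c_2\theta M^\alpha,\qquad x\in\mathbb X.\tag{5.7}$$
Since $W_M\le W_N$ and $\theta\le1$, the estimates (5.1), (5.3), and (5.7) give
$$\sum_{y\in\mathcal C}|\Phi_M(H,x,y)|\le cM^\alpha,\qquad x\in\mathbb X.\tag{5.8}$$
For distinct $x,y\in\mathcal C$ we have $N\rho(x,y)\ge\eta$, and so $1+M\rho(x,y)\ge(\eta L/2)(1+N\rho(x,y))$. Thus (5.1) and (5.3) also give
$$\sum_{y\in\mathcal C\setminus\{x\}}|\Phi_M(h,x,y)|\le c_3L^{-1}M^\alpha,\qquad x\in\mathcal C.\tag{5.9}$$

With $c_1$ as in Lemma 5.3, choose an integer $c^*\ge1$ such that $L=2^{c^*}\ge4c_3/c_1$, and put $\theta^*=c_1/(4c_2)$. If $\theta\le\theta^*$, then Lemma 5.3, (5.7), and (5.9) show that
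$$|\mathbf A(x,x)|-\sum_{y\ne x}|\mathbf A(x,y)|\ge(c_1-c_2\theta-c_3L^{-1})M^\alpha\ge\frac{c_1}2M^\alpha,\qquad x\in\mathcal C.$$
Given a vector $\mathbf a$, we use this in a row $x$ where $|a_x|$ is largest, and obtain
$$\|\mathbf A\mathbf a\|_{\ell^\infty}\ge\frac{c_1}2M^\alpha\|\mathbf a\|_{\ell^\infty}.\tag{5.10}$$
Hence $\mathbf A$ is invertible and $\|\mathbf A^{-1}\|\le cM^{-\alpha}$. Since $\|\mathbf A\|\le cM^\alpha$ by (5.8), part (a) follows.

For part (b), let $\mathbf a=\mathbf A^{-1}\mathbf e$ and $\Delta=\|f-\sigma_N(\nu;H,f)\|_\infty$. On $\mathcal C$, the sum in (4.2) equals $\mathbf A\mathbf a=\mathbf e$, so $\mathcal I_n(f)=f$ there. By (5.10), $\|\mathbf a\|_{\ell^\infty}\le cM^{-\alpha}\Delta$, and then (5.8) gives $\|f-\mathcal I_n(f)\|_\infty\le c\Delta$. Theorem 4.1 now yields the upper bound in (4.3), and also shows that $\Delta\le c\|f\|_\infty$.

For the lower bound, consider
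$$P=\sigma_N(\nu;h,f)+\sum_{y\in\mathcal C}a_y\Phi_M(h,\cdot,y)\in\Pi_M.$$
By (5.6) and (5.7),
$$\|\mathcal I_n(f)-P\|_\infty\le c\theta(\|f\|_\infty+\Delta)\le c\theta\|f\|_\infty.$$
Therefore $E_{M,\infty}(f)\le\|f-P\|_\infty\le\|f-\mathcal I_n(f)\|_\infty+c\theta\|f\|_\infty$. $\square$

## REFERENCES

[1] I. Benjamini, I. Chavel, and E. A. Feldman, *Heat kernel lower bounds on Riemannian manifolds using the old ideas of Nash*, Proc. London Math. Soc. **72** (1996), 215–240.

[2] P. Chen, E. M. Ouhabaz, A. Sikora, and L. Yan, *Sharp spectral multipliers without semigroup framework and application to random walks*, arXiv:1902.11002.

[3] C. K. Chui and H. Diamond, *A general framework for local interpolation*, Numer. Math. **58** (1991), 569–581.

[4] C. K. Chui and H. N. Mhaskar, *Smooth function extension based on high dimensional unstructured data*, Math. Comp. **83** (2014), 2865–2891.

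[5] T. Coulhon and A. Grigor'yan, *On-diagonal lower bounds for heat kernels and Markov chains*, Duke Math. J. **89** (1997), 133–199.

[6] T. Coulhon, G. Kerkyacharian, and P. Petrushev, *Heat kernel generated frames in the setting of Dirichlet spaces*, J. Fourier Anal. Appl. **18** (2012), 995–1066.

[7] P. Erdős and P. Turán, *On interpolation. I*, Ann. of Math. **38** (1937), 142–155.

[8] F. Filbir and H. N. Mhaskar, *A quadrature formula for diffusion polynomials corresponding to a generalized heat kernel*, J. Fourier Anal. Appl. **16** (2010), 629–657.

[9] F. Filbir and H. N. Mhaskar, *Marcinkiewicz–Zygmund measures on manifolds*, J. Complexity **27** (2011), 568–596.

[10] G. Freud, *Restglied eines Tauberschen Satzes. I*, Acta Math. Acad. Sci. Hungar. **2** (1951), 299–308.

[11] A. Grigor'yan, *Heat kernels on metric measure spaces with regular volume growth*, Handbook of Geometric Analysis, No. 2, Int. Press, 2010, pp. 1–60.

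[12] W. Hebisch, *A multiplier theorem for Schrödinger operators*, Colloq. Math. **60/61** (1990), 659–664.

[13] G. Kerkyacharian and P. Petrushev, *Heat kernel based decomposition of spaces of distributions in the framework of Dirichlet spaces*, arXiv:1210.6237.

[14] J. Korevaar, *Tauberian Theory: A Century of Developments*, Springer, 2004.

[15] M. Maggioni and H. N. Mhaskar, *Diffusion polynomial frames on metric measure spaces*, Appl. Comput. Harmon. Anal. **24** (2008), 329–353.

[16] K. Merz, *A Hörmander spectral multiplier theorem for fractional Hardy operators*, arXiv:2610.31532.

[17] H. N. Mhaskar, *Eignets for function approximation on manifolds*, Appl. Comput. Harmon. Anal. **29** (2010), 63–87.

[18] H. N. Mhaskar, *A generalized diffusion frame for parsimonious representation of functions on data defined manifolds*, Neural Networks **24** (2011), 345–359.

[19] H. N. Mhaskar, *A unified framework for harmonic analysis of functions on directed graphs and changing data*, arXiv:1604.06835.

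[20] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

[21] J. M. Varah, *A lower bound for the smallest singular value of a matrix*, Linear Algebra Appl. **11** (1975), 3–5.
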